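# The last iterate of the direct ellipsoid method

Claude

*Autonomous unpublished manuscript*

We prove that, in exact arithmetic and in dimension $d\ge2$, the objective value of every iterate of the direct ellipsoid method is within a polynomial factor times $\|c\|e^{-\kappa k}$ of the optimum, where $\kappa\sim 3/(4d^3)$ is explicit. For $d\ge6$ this exponent is best possible, when the problem may depend on $k$ and any violated constraint may be cut.

## 0. Introduction

Wu and Wu [1] ran the ellipsoid method on Karmarkar's canonical problem and compared it with Karmarkar's method [2]. They showed that the *best* feasible point among the first $k$ iterates has error of order $\exp(-k/2(n-m)^2)$. Karmarkar's guarantee, however, concerns the *current* iterate. In this note we ask whether the minimum can be removed from the theorem of [1], and at what price.

The estimates known to us concern the best recorded value [3, 4] or a weighted average of feasible iterates [7, 8]. Goffin [5] studied the limiting ellipsoids of the deepest cut method. Dadush, Végh and Zambelli [9] observed that an ellipsoid of small volume is thin in one of the directions that have been cut. None of these results bounds the current value. Small volume does not say which direction is thin, and constraint cuts can widen the ellipsoid in the direction of the objective.

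We show that the minimum can always be removed, with no nondegeneracy assumption, and that the price is a factor of order $d$ in the number of steps. The upper bound holds for a linear objective on any convex body. For $d\ge6$ we construct runs that attain its exponent at a feasible iterate. We do not decide sharpness for $d\le5$, for a single fixed problem, or for a particular rule of choosing the violated constraint.

## 1. The canonical problem and its reduced form

The problem is

$$(\overline P)\qquad \min\{\bar c^T\bar x\mid \bar A\bar x=0,\ \bar e^T\bar x=n,\ \bar x\ge0\},$$

where $\bar e$ is the vector of ones.

**Assumptions.**

1. $\bar A$ is an integer $m\times n$ matrix of rank $m$, and $\bar A\bar e=0$.
2. The objective is not constant on the feasible set.
3. $d:=n-m-1\ge2$.

We use the reduction that [1] attributes to Lovász. Let the columns of $A=(a_1,\dots,a_n)^T$ be an orthonormal basis of $\{\bar x\mid\bar A\bar x=0,\ \bar e^T\bar x=0\}$, and put $c=A^T\bar c$. The substitution $\bar x=\bar e+Ax$ gives

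$$(P)\qquad l^*=\min\{c^Tx\mid x\in R\},\qquad R=\{x\in\mathbb R^d\mid a_i^Tx\ge-1,\ i=1,\dots,n\},$$

with

$$\sum_i a_i=0,\qquad \sum_i a_ia_i^T=I.\tag{1}$$

Conversely, vectors satisfying (1) arise in this way whenever the column space of $A$ is rational.

Since $\|a_i\|\le1$ and $\|x\|^2=\|\bar x\|^2-n$, we have $B(0,r_1)\subset R\subset B(0,r_2)$, where $r_1=1$ and $r_2=\sqrt{n(n-1)}$.

## 2. The direct method for problem (P)

Put $\delta=d^2/(d^2-1)$ and $\beta=2/(d-1)$. The method of [1], indexed from $0$, is as follows.

**Algorithm.**

*Step 1.* Take $x_0=0$, $Q_0=r_2^2I$ and $k=0$.

*Step 2.* If $x_k\in R$, take $g=c$. Otherwise take $g=-a_i$ for any $i$ with $a_i^Tx_k<-1$. Scale $g$ so that $g^TQ_kg=1$.

*Step 3.* Put
$$x_{k+1}=x_k-\frac{Q_kg}{d+1},\qquad Q_{k+1}=\delta\Big(Q_k-\frac2{d+1}Q_kgg^TQ_k\Big),$$
increase $k$ by one, and go to Step 2.

We also consider *runs in the wider sense*. Here $R$ is any convex body with $B(x_0,r_1)\subset R\subset B(x_0,r_2)$. Each step is either an *objective cut*, with $x_k\in R$ and $g$ a positive multiple of $c$, or a *constraint cut*, with $g^T(z-x_k)\le0$ for all $z\in R$.

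Write $H_k=Q_k^{-1}$, $|f|_k=\sqrt{f^TQ_kf}$ and

$$F_k(z)=1-(z-x_k)^TH_k(z-x_k),\qquad E_k=\{z\mid F_k(z)\ge0\}.$$

In formulas for one step we drop the index and mark the new quantities by a prime. Step 3 gives

$$\delta H'=H+\beta gg^T,\qquad \delta H'x'=Hx+\beta\big(g^Tx-\tfrac12\big)g.\tag{2}$$

Define

$$\mu=\tfrac12\ln\frac{d^2}{d^2-1},\qquad \nu=\tfrac12\ln\frac{d+1}{d-1},$$

so that $\delta=e^{2\mu}$ and $e^{\nu-\mu}=(d+1)/d$. Then

$$e^{\mu-\nu}|f|_k\le|f|_{k+1}\le e^{\mu}|f|_k,\qquad \sqrt{\det Q_k}=r_2^d\,e^{k(d\mu-\nu)}.\tag{3}$$

The first inequality is an equality for $f=g$. If $f^TQg=0$, then $Q'f=\delta Qf$.

## 3. Main theorem and lemmas

Put

$$\theta=\frac{\nu-(d-1)\mu}{d\nu-(d-1)\mu},\qquad \kappa=\theta\nu-\mu .$$

**Main Theorem.**

(a) *For every problem $(P)$, every run of the algorithm and every $k\ge0$,*
$$|c^Tx_k-l^*|\le\sqrt{c^TQ_kc}\le 90\,d\,n(n-1)\,\|c\|\,e^{-\kappa k}.$$
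*Here $\kappa\ge1/(2d^3)$, and $\kappa=3/(4d^3)+O(d^{-4})$.*

(b) *Let $d\ge6$ and $\varepsilon>0$. There is a constant $D$ such that, for arbitrarily large $k$, some problem $(\overline P)$ of dimension $d$, with integer data and $n\le Dk$, has a run in which*
$$x_k\in R\qquad\text{and}\qquad c^Tx_k-l^*\ge\|c\|\,e^{-(\kappa+\varepsilon)k}.$$

Thus every iterate with $k\ge2d^3\,[L\ln2+\ln(90dn^2\|c\|)]$ has its value within $2^{-L}$ of $l^*$. For $d\ge6$, no factor polynomial in $n$ permits a larger exponent than $\kappa$.

Part (a) rests on three lemmas.

**Lemma 1.** *We have $d\mu<\nu$, and $\kappa$ satisfies the estimates in* (a).

**Proof:** First, $d\mu\le d/(2d^2-2)\le1/d<\nu$. From the series

$$\nu=\sum_{i\ge1}\frac{d^{1-2i}}{2i-1},\qquad 2d\mu=\sum_{i\ge1}\frac{d^{1-2i}}{i}$$

we get $0\le2d\mu-\nu\le2/(9d^3)$. Hence

$$\kappa\,(d\nu-(d-1)\mu)=\nu\big(\mu-(2d\mu-\nu)\big)+(d-1)\mu^2\ge\frac3{4d^3}-\frac{17}{36d^4}\ge\frac1{2d^3}.$$

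The middle expression equals $3/(4d^3)+O(d^{-4})$. Finally, $d\nu-(d-1)\mu$ equals $1+O(1/d)$ and is at most $1+\frac4{9d^2}-\frac{d-1}{2d^2}<1$. ∎

The identity in the next lemma is the central cut case of the representation of Burrell and Todd [6]; see also [8].

**Lemma 2.** *Let $t=g^T(x-z)$. Then*
$$\delta F'(z)=F(z)+\beta t(1-t).$$
*If $z\in E$ and $t\ge-s$, where $s\ge0$, then*
$$x+\frac{z-x}{1+\beta s}\in E'.$$

**Proof:** The identity follows by expanding $F'$ with (2).

Let $\omega=1/(1+\beta s)$, and note that $|t|\le1$. At the point $x+\omega(z-x)$ we have
$$\delta F'\ge1-\omega^2+\beta\omega t(1-\omega t).$$
This is nonnegative if $t\ge0$. If $t<0$, it is at least $1-\omega^2-\beta\omega s(1+\omega)=0$. ∎

The case $s=0$ shows that every $E_k$ contains each optimal point $x^*$. This gives the first inequality in (a).

The classical argument [3] keeps a small copy of $R$ in $E_k$, with size determined by the best value found. We need a size determined by the past *widths*, so we allow the copy to move.

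**Lemma 3.** *Consider a run in the wider sense with $\|c\|=1$, and put $\gamma_j=|c|_j$. Suppose that $0<s\le r_1$ and*
$$\frac{2\beta r_2s}{r_1}\sum_{j<k}\frac1{\gamma_j}\le1 .$$
*Then $E_k\cap R$ contains a ball of radius $s/e$.*

**Proof:** Put $\eta=2r_2s/r_1$. We construct balls
$$B_j\subset E_j\cap R\cap\{z\mid c^Tz\le l^*+\eta\}.$$
The first is $B_0=x^*+(s/r_1)(B(x_0,r_1)-x^*)$, which has radius $s$.

After a constraint cut, or an objective cut with $c^Tx_j\ge l^*+\eta$, we may take $B_{j+1}=B_j$.

In the remaining case $x_j\in R$ and $l^*\le c^Tx_j<l^*+\eta$. Every $z\in B_j$ then has $t\ge-\eta/\gamma_j$ in Lemma 2. We contract $B_j$ towards $x_j$ in the ratio $1/(1+\beta\eta/\gamma_j)$. The new ball lies in $E_{j+1}$ by Lemma 2, and in the other two sets by convexity.

The product of all the ratios is at least $\exp(-\beta\eta\sum_{j<k}1/\gamma_j)\ge1/e$. ∎

**Proof of part (a):** We show that every run in the wider sense satisfies

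$$\sqrt{c^TQ_kc}\le90\,d\,\frac{r_2^2}{r_1}\,\|c\|\,e^{-\kappa k}.\tag{4}$$

Assume $\|c\|=1$ and fix $k$. By (3) there is a real number $N\in[0,k]$ with $\gamma_k=r_2e^{k\mu-N\nu}$. Put $\lambda=e^{-N(\nu-\mu)}$.

Apply (3) forwards from $0$ and backwards from $k$. Since $\nu-\mu\ge\mu$, we obtain

$$\gamma_j\ge r_2\max\{e^{-j(\nu-\mu)},\,e^{j\mu-N\nu}\}\ge r_2\lambda\,e^{\mu|j-N|}\qquad(0\le j\le k).$$

Therefore

$$\sum_{j<k}\frac1{\gamma_j}\le\frac{2}{r_2\lambda(1-e^{-\mu})}\le\frac{4d^2}{r_2\lambda}.$$

So Lemma 3 applies with $s=r_1\lambda/(32d)$, and every semi-axis of $E_k$ is at least $r_1\lambda/(90d)$. The longest semi-axis is at least $\gamma_k$. By (3),

$$r_2^d\,e^{k(d\mu-\nu)}\ge r_2\,e^{k\mu-N\nu}\Big(\frac{r_1\lambda}{90d}\Big)^{d-1},$$

that is,

$$N\ge\theta k-\frac{d-1}{d\nu-(d-1)\mu}\,\ln\frac{90dr_2}{r_1}.$$

As $(d-1)\nu\le d\nu-(d-1)\mu$, it follows that $N\nu-k\mu\ge\kappa k-\ln(90dr_2/r_1)$. This is (4). ∎

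Every run has infinitely many feasible iterates. Indeed, the ball of Lemma 3 survives all constraint cuts, while the volume of $E_k$ tends to $0$. By (a), every cluster point of the feasible iterates is optimal.

## 4. Lemmas for the lower bound

We choose the cuts first and define the problem afterwards. The first $N$ cuts flatten the ellipsoid to thickness $\lambda$. Constraint cuts then use up the other $d-1$ directions, while one chord on which the objective varies grows at the full rate $e^\mu$. A last cut moves the centre along this chord. The main task is to keep the centre infeasible for about $N/\theta$ steps.

From now on $d\ge6$, $N$ is a large odd integer, $\lambda=e^{-N(\nu-\mu)}$, and $v$ is the first coordinate vector. Constants in $O$ and $\asymp$ do not depend on $N$. For quadratic forms, $\asymp$ means that their ratio lies between positive constants.

A cut $g$ at the centre $x$ is *admissible* if

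$$g^Tx\ge0,\qquad b:=-g^Tv>0,\qquad \|g\|=O(b).$$

All our cuts will have $g^Tx\ge0$, so the origin stays in the ellipsoid.

We work in a subspace $V$, which is either $\mathbb R^d$ or a hyperplane $u^\perp$. Put $G=H$ in the first case and $G=H-Huu^TH/(u^THu)$ in the second. Then $G$ has range $V$, and $GQf=f$ for $f\in V$. Denote

$$h=\sqrt{v^TGv},\qquad \pi=v^TGx,\qquad w=Gv/h,\qquad U=V\cap v^\perp .$$

The vector $w\in V$ is $Q$-orthogonal to $U$, and $|w|=1$, $w^Tv=h$, $w^Tx=\pi/h$.

For cuts in $V$, the formulas (2) hold with $G$ in place of $H$. Thus

$$\begin{gathered}\delta G'v=Gv-\beta bg,\qquad \delta h'^2=h^2+\beta b^2,\\ \delta\pi'=\pi+\beta b\big(\tfrac12-g^Tx\big),\qquad \delta\operatorname{tr}G'=\operatorname{tr}G+\beta\|g\|^2 .\end{gathered}\tag{5}$$

In particular, admissible cuts in $V$ preserve the estimate $\operatorname{tr}G=O(h^2)$.

We call the state *flat on $V$* if, for some constant $\Lambda$,

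$$\Lambda^{-1}\le\lambda h\le\Lambda,\qquad \operatorname{tr}G\le\Lambda h^2,\qquad \pi\le-h/\Lambda .$$

In the next two lemmas, indices count steps from the given state.

**Lemma 4.** *Suppose that the state is flat on $V$ and $0\in E_0$. Let $T\asymp N$ be an integer, and let $\Pi\subset U$ be a plane on which*
$$|f|_0\ge\lambda e^{T(\mu+\nu/2)}\|f\|.$$
*Then there are $T$ admissible cuts in $V$ after which:*

(i) *$h_T\asymp e^{-T\mu}/\lambda$ and $w_T^Tx_T\le-e^{-T\mu}/(4\Lambda)$;*

(ii) *$Q_T\asymp e^{T(2\mu-\nu)}Q_0$ on $\Pi$;*

(iii) *some $p\in\Pi$ has $|p|_T=1$ and $p^Tx_T\ge1-O(\delta^{-T})$;*

(iv) *$Q_Tf=\delta^TQ_0f$ for every $f\in U$ that is $Q_0$-orthogonal to $\Pi$.*

**Proof:** Put $\rho=\eta e^{-T\mu}$, where $\eta=(e^\mu-1)/(2\beta\Lambda)$. Note that $T\rho^2\to0$.

We keep a $Q_j$-orthonormal basis $p_j,f_j$ of $\Pi$ with $f_j^Tx_j=0$ and $\xi_j:=p_j^Tx_j\ge0$. We cut with

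$$g_j=\sqrt{1-\rho^2}\,f_j-\rho w_j .$$

A vector of $U$ that is $Q_j$-orthogonal to $\Pi$ is $Q_j$-orthogonal to $g_j$. So (iv) follows by induction.

*The sign of $g_j^Tx_j$.* We have $b_j=\rho h_j$ and $g_j^Tx_j=-\rho\pi_j/h_j$. By (5),
$$h_j=h_0e^{-j\mu}(1+\beta\rho^2)^{j/2},$$
which lies between $h_0e^{-j\mu}$ and $2h_0e^{-j\mu}$. If $\pi_i<0$ for all $i<j$, then (5) gives

$$\delta^j\pi_j\le\pi_0+\beta\rho h_0\sum_{i<T}e^{i\mu}\le-\frac{h_0}{2\Lambda}.$$

By induction, $g_j^Tx_j>0$ for all $j<T$, and (i) holds.

*The motion in $\Pi$.* Put

$$\zeta^2=1-\frac{2(1-\rho^2)}{d+1},\qquad \chi=\frac{\sqrt{1-\rho^2}}{(d+1)\zeta}.$$

Then $\zeta=e^{-\nu}+O(\rho^2)$ and $\chi^2=\delta-1+O(\rho^2)$.

By Step 3, the vectors $e^{-\mu}p_j$ and $e^{-\mu}f_j/\zeta$ are $Q_{j+1}$-orthonormal. Their inner products with $x_{j+1}$ are $e^{-\mu}\xi_j$ and $-e^{-\mu}\chi$. Hence $\delta\xi_{j+1}^2=\xi_j^2+\chi^2$. Since $\xi_0\le1$,

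$$1-\xi_j^2=O(\delta^{-j}+\rho^2).$$

This proves (iii), with $p=p_T$.

Define $\varphi_j$ by $(\cos\varphi_j,\sin\varphi_j)=e^{-\mu}(\xi_j,\chi)/\xi_{j+1}$. As the next basis we take

$$\begin{pmatrix}p_{j+1}\\ f_{j+1}\end{pmatrix}=e^{-\mu}\zeta^{-1/2}M_j\begin{pmatrix}p_j\\ f_j\end{pmatrix},\qquad M_j=\begin{pmatrix}\zeta^{1/2}\cos\varphi_j&-\zeta^{-1/2}\sin\varphi_j\\ \zeta^{1/2}\sin\varphi_j&\zeta^{-1/2}\cos\varphi_j\end{pmatrix}.$$

We have $\det M_j=1$ and $M_j=M+O(\delta^{-j}+\rho^2)$. Here $M$ is the matrix of the same form with $\zeta=e^{-\nu}$, $\cos\varphi=e^{-\mu}$ and $\sin\varphi=1/d$. Since $\cosh\nu=e^\mu$,

$$(\operatorname{tr}M)^2=2e^{-2\mu}+2e^{-\mu}<4 .$$

So $M$ is similar to a rotation. The errors have a bounded sum over $j<T$, and therefore the products $M_{j-1}\cdots M_0$ and their inverses are bounded. Thus $Q_j\asymp e^{j(2\mu-\nu)}Q_0$ on $\Pi$ for all $j\le T$, which includes (ii).

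*The size of $g_j$.* The last estimate and the hypothesis on $\Pi$ give

$$\|p_j\|+\|f_j\|=O\big(e^{-(j+T)\mu}/\lambda\big)=O(\rho h_j).\tag{6}$$

By (5), the vector $w_j/h_j=G_jv/h_j^2$ changes in one step by at most $\beta b_j\|f_j\|/h_j^2=O(\rho^2)$. Its initial norm is at most $\Lambda$. Hence $\|w_j\|=O(h_j)$ and $\|g_j\|=O(b_j)$. ∎

The origin is now very close to the boundary of the ellipsoid. This allows one cut to be repeated many times.

**Lemma 5.** *Continue from Lemma 4. Let $\rho_1=\eta_1e^{-T\mu}$ for any constant $\eta_1>0$, and put*
$$g=\sqrt{1-\rho_1^2}\;p-\rho_1w_T .$$
*Then the cut in the direction $g$ can be made admissibly $T'\asymp N$ times, after which the state is again flat on $V$. Property* (iv) *persists with $T+T'$ in place of $T$, and on $\Pi$*
$$Q_{T+T'}\asymp\delta^{T'}\big(Q_T-(1-\delta^{-T})\,Q_Tpp^TQ_T\big).$$

**Proof:** We have $-g^Tv=\rho_1h_T\asymp\delta^{-T}/\lambda$. By (6) and $\|w_T\|=O(h_T)$, the norm $\|g\|$ is at most of this order.

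After $i$ repetitions, the scaled cut is $e^{i(\nu-\mu)}g$. Let $t_i$ be its inner product with the centre. Step 3 gives
$$1-t_{i+1}=e^{\nu-\mu}(1-t_i).$$
By (i) and (iii), $1-t_0\le C\delta^{-T}$ for some constant $C>0$. Let $T'$ be the largest integer with $C\delta^{-T}e^{T'(\nu-\mu)}\le1/4$. Then $t_i\ge3/4$ throughout, so the cuts are admissible.

The numbers $b$ increase geometrically, and the last one is $\asymp1/\lambda$. By (5), the final $h$ is $\asymp1/\lambda$. Also $\pi$ stays negative, and its final value is at most $-\beta b/(4\delta)$, where $b$ is the last of these numbers. So the state is flat.

Finally,
$$Q_{T+T'}=\delta^{T'}\big(Q_T-(1-e^{-2\nu T'})Q_Tgg^TQ_T\big),$$
and $1-(1-e^{-2\nu T'})(1-\rho_1^2)\asymp\delta^{-T}$. The remaining assertions follow. ∎

We call the cuts of Lemmas 4 and 5 together a *round*.

By the semi-axes *on a subspace* we mean the square roots of the eigenvalues of the form $Q$ restricted to it. If $\sigma$ is a semi-axis on $U$ after $j$ steps in all, its *level* is $j\mu-\ln\sigma$.

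Suppose that $\Pi$ is spanned by two principal axes of $Q$ on $U$. A round leaves the other levels unchanged. By the minimax principle, it raises each of these two levels by an amount between $T\nu/2-O(1)$ and $T(\nu/2+\mu)+O(1)$. Since $\mu<\nu/6$, for large $N$

$$\text{both increments lie in }[s,2s],\qquad s=T\nu/3.\tag{7}$$

**Lemma 6.** *Let $S_1\le S_2\le S_3\le\cdots$ be finitely many numbers with $\Psi:=S_2+S_3-2S_1\le4s$. Increase the two smallest by $\alpha_1,\alpha_2\in[s,2s]$, and reorder. Then again $\Psi\le4s$, and in particular $S_2-S_1\le2s$.*

**Proof:** The triple $S_1+\alpha_1,\ S_2+\alpha_2,\ S_3$ contains the new minimum. So the new $\Psi$ is at most the sum of the triple less three times its minimum.

If the minimum is $S_i+\alpha_i$, this is at most $\Psi+\alpha_1+\alpha_2-3\alpha_i\le\Psi$. If the minimum is $S_3$, the other two members are at most $S_3+2s$, which gives the bound $4s$. ∎

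## 5. Proof of part (b)

Fix a small constant $\varepsilon_0>0$ with $2\nu\varepsilon_0<\mu$. Until the last stage we use coordinates in which $x_0=v/(2d+1)$ and $Q_0=I$. The objective is $c=v$.

### Stage 1: flattening

Make $N$ cuts, alternately with $v$ and $-v$. Then

$$x_j=\Big(-\frac d{d+1}\Big)^j\frac v{2d+1}\qquad(0\le j\le N).$$

So the cuts $v$ are made on the segment $(0,x_0]$, and the cuts $-v$ are admissible. The semi-axes of $E_N$ are $\lambda$ along $v$ and $e^{N\mu}$ on $v^\perp$. Since $N$ is odd, the state is flat on $\mathbb R^d$.

### Stage 2: choosing the chord

Perform one round with $V=\mathbb R^d$, any plane $\Pi\subset v^\perp$, and

$$T=T_1:=\big\lfloor N\nu/(\mu+\nu/2)\big\rfloor\ge N .$$

The hypothesis of Lemma 4 holds by the choice of $T_1$. We mark the state reached at the end of Lemma 4 by $\circ$, and define

$$u=v+\frac{\rho_1h^\circ}{\sqrt{1-\rho_1^2}}\,Q^\circ p .$$

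Then $u$ is orthogonal to the repeated cut of Lemma 5, and

$$\begin{gathered}v^TH^\circ u=(h^\circ)^2,\qquad u^TH^\circ u=\frac{(h^\circ)^2}{1-\rho_1^2},\\ u^TH^\circ x^\circ=h^\circ\Big((w^\circ)^Tx^\circ+\frac{\rho_1\,p^Tx^\circ}{\sqrt{1-\rho_1^2}}\Big).\end{gathered}\tag{8}$$

We next estimate $u-v$. Any $f$ with $\|f\|=1$ can be written as
$$f=(f^Tv)\,w^\circ/h^\circ+f'+f'',\qquad f'\in\Pi,\quad f''\in v^\perp\cap\Pi^\perp,\quad \|f'\|=O(1).$$
Only $f'$ contributes to $f^TQ^\circ p$. By (ii), $\|Q^\circ p\|=O(e^{N\mu+T_1(\mu-\nu/2)})$. Therefore

$$\|u-v\|=O\big(\eta_1e^{N\nu-T_1(\mu+\nu/2)}\big)=O(\eta_1).$$

Neither this constant nor those of Lemma 4 depend on $\eta_1$. We can therefore fix $\eta_1$ so small that $u^TH^\circ x^\circ<0$, by (i) and (8), and also

$$g^Tu\le\tfrac12\,g^Tv\tag{9}$$

for $g=-v$ and for the $T_1$ cuts of Lemma 4.

From step $N+T_1$ on, all cuts except the very last will lie in $V:=u^\perp$. For such cuts, (2) gives $\delta H'u=Hu$ and $\delta u^TH'x'=u^THx$. Consequently, for $j\ge N+T_1$ and until the last cut,

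$$\ell_j:=(u^TH_ju)^{-1/2}\asymp e^{j\mu-N\nu}.\tag{10}$$

Moreover, $s_0:=u^TH_jx_j/(u^TH_ju)$ is independent of $j$. It is negative, and $|s_0|\le\ell_{N+T_1}$ because the ellipsoid contains the origin.

At the end of the round the state is flat on $\mathbb R^d$, and (8) gives
$$\frac{(u^THv)^2}{u^THu}\le\delta^{-T'}(h^\circ)^2=o(\lambda^{-2}).$$
Passing from $H$ to $G$ therefore changes $h^2$ by $o(\lambda^{-2})$ and $\pi$ by $o(\lambda^{-1})$. It also decreases the trace. So the state is flat on $V$ as well.

The space $U=u^\perp\cap v^\perp$ contains $v^\perp\cap\Pi^\perp$, which has dimension $d-3\ge3$. On this subspace $Q_j=\delta^jI$, by (iv). No level is negative, so the three lowest levels on $U$ are $0$.

### Stage 3: using up the other directions

Now put $T=\lfloor\varepsilon_0N\rfloor$. While the second longest semi-axis on $U$ is at least $\lambda e^{T(\mu+\nu/2)}$, perform a round in $V$. In each round take $\eta_1=1$, and let $\Pi$ be spanned by the two longest principal axes on $U$.

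The product of the semi-axes on $V$ equals $\sqrt{\det Q_j}/(\ell_j\|u\|)$. By (3) and (10), this is

$$\asymp\lambda^{d-1}\exp\big((N/\theta-j)(\nu-(d-1)\mu)\big).\tag{11}$$

In a flat state, every semi-axis on $V$ is at least $(\operatorname{tr}G)^{-1/2}\asymp\lambda$. So $j\le N/\theta+O(1)$ at the end of a round.

Let $J=\lceil2/(\theta\varepsilon_0)\rceil$. The constants belonging to the first $J$ rounds do not depend on $N$, and each round has at least $T$ steps. Hence, for large $N$, the stage stops before $J$ rounds are completed, at a time $j_1=O(N)$. In particular, all our constants stay bounded.

By (7) and Lemma 6, the two longest semi-axes on $U$ differ by a factor at most $e^{2T\nu/3}$. So at time $j_1$ all semi-axes on $U$ are at most $\lambda e^{2\nu T}$.

Each $f\in V$ is the sum of $(f^Tv)w/h$ and a vector of $U$, where $\|w/h\|=O(1)$ and $|w/h|\asymp\lambda$. It follows that

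$$\text{all semi-axes on }V\text{ at time }j_1\text{ are }O(\lambda e^{2\nu T}).\tag{12}$$

Comparing (11) with (12), we get for large $N$

$$j_1\ge(1-C_d\varepsilon_0)\,N/\theta,\tag{13}$$

where $C_d$ depends only on $d$.

### Stage 4: returning to the feasible set

Let $\mathcal G$ consist of all the admissible cuts made so far, together with $g_*=-H^\circ u$. Scale each of them so that $g^Tv=-1$. There are $O(N)$ of these vectors, and their norms are bounded. For $g_*$ this follows from (8) and $\operatorname{tr}H^\circ=O((h^\circ)^2)$. By (8) and (9),

$$g^Tu\le-\tfrac12\qquad\text{for all }g\in\mathcal G\setminus V.\tag{14}$$

The cone $K=\{z\mid g^Tz\le0\text{ for all }g\in\mathcal G\}$ has $v$ in its interior.

While some $g\in\mathcal G\cap V$ has $g^Tx_j\ge0$, cut with it. This process ends. Indeed, the origin is interior to $E_N$, so $E_N\cap K$ has positive volume, and this set lies in every later ellipsoid.

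Then cut once with $g_*$, which is admissible because $s_0<0$. Let $x_k$ be the resulting centre. Thus $k>j_1$ and

$$x_k=x_{k-1}+\frac{\ell_{k-1}}{d+1}\,u .$$

Write $x_{k-1}=s_0u+y$, so that $g_*^Ty=0$. By (14), $\|y\|$ is at most a constant times the norm of its orthogonal projection on $V$. This projection is also that of $x_{k-1}$. Since $0\in E_{k-1}$, its norm is at most the longest semi-axis on $V$. By (3) and (12),

$$\|y\|=O\big(\lambda e^{2\nu T+(k-j_1)\mu}\big).$$

On the other hand $\ell_{k-1}\asymp\lambda e^{(k-N)\mu}$, while $j_1-N\ge N$ and $2\nu\varepsilon_0<\mu$. So $\|y\|=o(\ell_{k-1})$. Also $|s_0|\le\ell_{N+T_1}=o(\ell_{k-1})$. Thus

$$x_k=\ell_{k-1}\Big(\frac u{d+1}+o(1)\Big),\qquad \|x_k\|\asymp v^Tx_k\asymp e^{k\mu-N\nu}.\tag{15}$$

For $g\in\mathcal G\cap V$ we have $g^Tx_k=g^Tx_{k-1}<0$. For the other members of $\mathcal G$, (14) and (15) give $g^Tx_k<0$. Hence $x_k$ is interior to $K$.

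Our cuts form a run in the wider sense for the body $K\cap B(x_0,1)$. This body has optimal value $0$ and contains a ball of radius $\asymp1$ about $x_0$. So (4) and (15) also give $\|x_k\|=O(e^{-\kappa N})$.

### Stage 5: passing to the canonical form

Let $n=DN$, where $D$ is a large integer constant, and let $r_2=\sqrt{n(n-1)}$. The substitution $X=r_2(z-x_0)$ turns our sequence into one that starts as in Step 1. It turns the inequality $g^Tz\le0$ into

$$a_g^TX\ge-1,\qquad a_g=-(2d+1)\,g/r_2 .$$

Let $Z$ consist of the images of the following points: the centres at which $v$ was cut, the point $x_k$, and the point $\frac12(v^Tx_k)v$. All these points are interior to $K$. Since $ne^{-\kappa N}\to0$, the set $Z$ lies within $o(1)$ of the segment

$$\Sigma=\{-tv\mid0\le t\le r_2/(2d+1)\}.$$

As the first $2|\mathcal G|$ rows of $A$ take the vectors $\pm(1+\iota)a_g$, with $\iota>0$. Every constraint cut of our sequence is then made with a strictly violated constraint. For sufficiently small $\iota$, all these constraints hold strictly on $Z$. For the rows with the minus sign we use $a_g^TX\le0$ on $\Sigma$.

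It remains to satisfy (1). Put $q=n-2|\mathcal G|-2d+1$, which is at least $n/2$ for large $D$. Consider the following vectors $\hat a$:

- $-\sqrt{q/(q+1)}\;v$, taken once;
- $v/\sqrt{q(q+1)}$, taken $q$ times;
- $\pm e_i/\sqrt2$, for the coordinate vectors $e_2,\dots,e_d$.

They satisfy $\sum\hat a=0$, $\sum\hat a\hat a^T=I$ and $\|\hat a\|\le1$. On $\Sigma$ they satisfy $\hat a^TX\ge-2/(2d+1)$.

As the remaining rows of $A$ take the vectors $W\hat a$, where

$$W=\Big(I-2(1+\iota)^2\sum_{g\in\mathcal G}a_ga_g^T\Big)^{1/2}=I+O(N/n^2).$$

The $n$ rows now satisfy (1). On $Z$ we have $\|WX-X\|=O(N/n)$, with a constant independent of $D$. So for large $D$ the new constraints also hold strictly on $Z$.

Thus our sequence is a run of the algorithm, and its last point $X_k$ is feasible. Comparing $X_k$ with the image of $\frac12(v^Tx_k)v$, and using (15), we obtain for large $N$

$$c^TX_k-l^*\ge\tfrac12\,r_2\,v^Tx_k>e^{k\mu-N\nu}.$$

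By (13),

$$N\nu-k\mu\le\Big(\frac{\theta\nu}{1-C_d\varepsilon_0}-\mu\Big)k\le(\kappa+\varepsilon)k$$

if $\varepsilon_0$ is small enough. Also $n=DN\le Dk$.

Finally, the run is finite, and all the inequalities that make it a run and bound its error are strict. They therefore survive small changes of $A$ and $c$. Rational $d$-dimensional subspaces of $\bar e^\perp$ are dense among all such subspaces. So we may take the column space of $A$ to be rational, and $c=A^T\bar c$ with $\bar c$ rational and close to $Av$. Clearing denominators gives integer $\bar A$ and $\bar c$, and changes neither the run nor the ratio $(c^TX_k-l^*)/\|c\|$. This proves part (b). ∎
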